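\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{center}
{\Large\bf Buffer occupancy asymptotics are undecidable in feedforward FIFO networks with long-tailed inputs}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study feedforward networks of constant rate servers fed by Poisson streams of sessions with Pareto durations. Each server works in order of arrival and divides its capacity among simultaneous arrivals in proportion to their rates. From any integer polynomial $P$ we construct such a network, with nine layers and rational capacities, whose last buffer behaves as follows for every stable choice of the traffic parameters. If $P$ has no zero in the nonnegative integers, the stationary occupancy is bounded by a constant. If $P$ has such a zero, its tail is bounded below by a power law. Hence no algorithm distinguishes these two cases, even when all classes have the same law and the total load is half of the smallest capacity. We also show that the finite tail exponents admit no computable upper bound. For the fluid model with leaky bucket sources, the construction shows that it is undecidable whether a given node can ever be backlogged.

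\medskip
\emph{Keywords:} Queueing networks; Rate proportional sharing; Buffer asymptotics; Pareto distribution; Undecidability.
\end{abstract}

\section{Introduction}

Sessions with long-tailed durations can give a buffer a power law tail, and the exponent of that tail governs how much memory the buffer needs. Inside a network, some buffers are shielded by the links that precede them and need very little memory. A designer would like to read off from the routes, capacities and traffic parameters which buffers are shielded, and what the exponents of the others are.

For one node the exponent is the value of a knapsack problem: one looks for the cheapest set of long sessions that overloads the server. This was shown by Likhanov and Mazumdar \cite{LM} for $M/G/\infty$ input; see also Borst and Zwart \cite{BZ}, and \cite{ZBM} for on-off sources. A knapsack problem also appears for fluid networks with fixed routing proportions \cite{CBRZ}. For Max-Weight scheduling, Sharifnassab and Tsitsiklis \cite{ST} give a criterion in which the timing of the large arrivals matters.

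Ozturk, Mazumdar and Likhanov \cite{OML} considered classes with fixed routes and rate proportional sharing. They proposed that the exponent at any node is obtained by solving a fixed point equation for the internal rates and then a knapsack problem. They identified finer asymptotics as the remaining difficulty.

The closest negative result that we know is due to Gamarnik \cite{G}. He proved that finiteness of a stationary large deviation rate is undecidable for constrained random walks and for queues under generalized priority policies. Gamarnik and Katz \cite{GK} proved that stability is undecidable for a class of buffer priority networks. Those proofs program a counter machine into the transition or scheduling rules. Networks of programmable finite state devices can simulate counter machines even without forwarding loops \cite{A+}. For feedforward fluid networks, on the other hand, exact algorithms are available in several worst-case models. The worst-case delay under arbitrary multiplexing is NP-hard but computable \cite{BJT}. Bouillard and Stea \cite{BS} compute it for FIFO nodes described by minimum service curves.

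In this paper we show that no algorithm can determine the tail exponent, finite or infinite, in the networks of \cite{OML} under the FIFO rule used in their proofs. It is already undecidable whether a buffer is bounded or has a tail at least as heavy as some power law. This holds for feedforward networks with nine layers, routes of at most eight nodes, and light, identically distributed inputs. The number of nodes in a layer is not bounded. There is no feedback, no scheduling rule to program and no question of stability. Instead, the random traffic guesses a solution of a Diophantine equation, and the network checks the guess. Large solutions are expensive to guess, so the finite exponents exceed every computable bound.

Two ingredients are known. Encoding the values of a polynomial as the coefficients of a rational series is a classical use of Hilbert's tenth problem \cite{SS}. A smooth flow that waits behind a burst in a FIFO queue becomes bursty itself \cite{An,CEL}. The main work here is to make the network check the guess correctly for \emph{every} input, although it cannot copy a flow and has no source of known rate.

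Section \ref{sec:model} describes the model and collects preliminary facts. Section \ref{sec:main} gives the construction, the main theorem and its proof. Section \ref{sec:ex} contains two examples, and Section \ref{sec:conc} discusses what remains open.

\section{Model and Preliminaries}\label{sec:model}

A network has finitely many nodes $v$, with rational capacities $C_v>0$ and infinite buffers, and $N$ classes, each with a fixed route. All our networks are \emph{feedforward}: the nodes are ordered so that every route is increasing.

Time is slotted. The numbers of class $n$ sessions starting in the different slots are Poisson with mean $\lambda_n>0$. A session sends $r_n>0$ units per slot for $\tau_n\ge1$ slots, where
\[
\pr\{\tau_n\ge x\}\sim\alpha_nx^{-(1+\beta_n)},\qquad \alpha_n,\beta_n>0 .
\]
All these variables are independent. The load of class $n$ is $\rho_n=\lambda_nr_n\mathbb E\tau_n$. The traffic is \emph{stable} if, at each node, the loads of the classes that use it sum to less than its capacity.

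The traffic reaching a node in one slot forms a batch. Node $v$ serves up to $C_v$ units per slot, oldest batch first, and pro rata among the classes within a batch. Its output reaches the next nodes in the following slot. This is the form of rate proportional sharing used in the proofs of \cite{OML}, where new traffic waits for the existing buffer content and the output in an interval equals the input in an earlier interval.

Loynes' construction and coupling \cite[Ch.~2]{BB}, applied node by node, give a stationary regime under stable traffic. The network started empty couples with it in finite time. Let $W_v^*$ be the stationary occupancy of node $v$, and define its \emph{tail exponent}
\[
\kappa_v=\liminf_{z\to\infty}\frac{-\log\pr\{W_v^*>z\}}{\log z}\in[0,\infty].
\]
We call the traffic \emph{standard} if, for every class,
\[
r_n=1,\qquad \pr\{\tau_n\ge k\}=\frac{2}{k(k+1)}\quad(k\ge1),\qquad
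\lambda_n=\lambda:=\frac{\min_vC_v}{4N}.
\]
Then $\beta_n=1$, and the total load is $\rho=\frac12\min_vC_v$.

We also use the continuous time \emph{fluid network}. It starts empty at some time $t_0$, its cumulative inputs $X^n$ are nondecreasing and locally Lipschitz, and its links have no delay. At a node of capacity $C$, let $A^n,D^n$ be the cumulative arrivals and departures of class $n$, and let $A,D$ be their sums over $n$. They satisfy
\begin{gather*}
D(t)=\min_{t_0\le s\le t}\{A(s)+C(t-s)\},\qquad W(t)=A(t)-D(t),\\
D^n(t)=A^n(\sigma(t)),\qquad \sigma(t)=\max\{s\ge t_0:\ s+W(s)/C\le t\}.
\end{gather*}
Here $\sigma(t)$ is the arrival time of the fluid that leaves at time $t$. The function $s+W(s)/C$ is continuous and nondecreasing, and it equals $t$ at $s=\sigma(t)$. A subscript indicates the node, and $A(s,t)$ means $A(t)-A(s)$.

All the $A^n$ are nondecreasing and are evaluated at the same $\sigma(t)$, so
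\begin{equation}\label{fifo}
|D^n(t)-A^n(s)|\le|D(t)-A(s)|\qquad\text{for all }s,t.
\end{equation}
If $t_0\le0\le t$, then
\begin{equation}\label{node}
0\le D(0,t)-\min_{0\le s\le t}\{A(0,s)+C(t-s)\}\le W(0).
\end{equation}
At almost every time when a node is empty, each class leaves it at the rate at which it enters. This is because $A^n-D^n$ has derivative zero almost everywhere on its zero set. Finally, the model is homogeneous: multiplying all times and amounts by the same factor maps trajectories to trajectories.

\begin{lem}\label{lip}
Every feedforward network has a constant $K$ with the following properties.
\begin{itemize}
\item[(a)] If two fluid inputs differ by at most $\epsilon$ in each class on $[t_0,t_1]$, then the occupancies differ by at most $K\epsilon$ on $[t_0,t_1]$.
\item[(b)] Start the slotted and the fluid network empty and give them the same input, spread evenly over each slot. At integer times their occupancies differ by at most $K$.
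\end{itemize}
\end{lem}

\begin{proof}
At one node suppose that $\sum_n\|A^n-\tilde A^n\|\le\epsilon$ in the supremum norm. Then $\|D-\tilde D\|\le\epsilon$ and $\|W-\tilde W\|\le2\epsilon$. By \eqref{fifo} and $A(\sigma(t))=D(t)$,
\[
|\tilde D^n(t)-D^n(t)|\le|\tilde D(t)-\tilde A(\sigma(t))|+\epsilon\le3\epsilon .
\]
Induction over the nodes gives (a). A slotted node is a fluid node whose input is linear in each slot, observed at integer times. Interpolating its output and delaying it by one slot changes each $D^n$ by at most $2C$. The same induction gives (b).
\end{proof}

For $P\in\Z[x_1,\dots,x_d]$ with $d\ge1$, put
\[
\omega=\sum_{x\in\Z_+^d:\ P(x)=0}2^{-|x|},\qquad |x|=x_1+\dots+x_d .
\]
Thus $\omega>0$ exactly when $P$ has a zero in $\Z_+^d$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{M}, no algorithm decides this from $P$. The next lemma, proved in Appendix \ref{app}, turns the question into one about a function of a single variable.

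\begin{lem}\label{poly}
From $P$ one can compute a partition $\{1,\dots,p\}=I_1\cup I_2$ with $|I_2|\ge3$, integers $k_i\ge1$ and signs $\theta_i=\pm1$ such that
\[
\Phi_t(f)=\sum_{i\in I_1}\theta_if(t/k_i)+\min_{0\le s\le t}\sum_{i\in I_2}\theta_if(s/k_i)
\]
has the following properties.
\begin{itemize}
\item[(a)] $\Phi_t(f)\le2p\,\omega\max_{[0,t]}|f|$ for every $t\ge0$ and every continuous $f$ with $f(0)=0$.
\item[(b)] If $\omega>0$, there is a piecewise linear $f$ on $[0,2]$ with $f(0)=0$, Lipschitz constant at most $1$, and $\Phi_1(f)>0$.
\end{itemize}
\end{lem}

We need the following special case of the single node result \cite[Theorem 2.1]{LM}. Throughout, $O(\cdot)$ denotes an upper bound only.

\begin{lem}\label{single}
Let $X$ be the stationary cumulative traffic of one class with $r=1$, $\beta=1$ and load $\rho$. If $C-\rho$ is positive and not an integer, then
\[
\pr\Big\{\sup_{t\ge0}\,[X(-t,0)-Ct]>z\Big\}=O\big(z^{-\lceil C-\rho\rceil}\big).
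\]
\end{lem}

\section{Main Result and Proofs}\label{sec:main}

We first construct the network $\N(P)$. With the data of Lemma \ref{poly}, set
\[
L=2p,\quad c=\frac1{2\max_ik_i},\quad \eta=\frac1{144L^2},\quad
\chi=\frac{L+\eta/2}{2L-c},\quad \gamma=\frac{4L}{4L+c}.
\]
The nodes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cll}
Layer & Nodes & Capacities\\ \hline
1 & $U_1,\dots,U_L$; \ $Y_1$; \ $Y_2$ & $4$ each; \ $2L$; \ $\eta$\\
2 & $V_1,\dots,V_L$ & $4$ each\\
3 & $M$ & $3L$\\
4 & $Z_i$, $1\le i\le p$ & $2/k_i$\\
5 & $R$ & $\sum_{i\in I_2}1/k_i$\\
6 & $G$ & $\frac12\big(L+\eta+\sum_{i\le p}1/k_i\big)$\\
7 & $H$ & $c$\\
8 & $\Delta$ & $2L+\eta+c+c\chi$\\
9 & $m$ & $\gamma C_\Delta$
\end{tabular}
\end{center}
Since $L\ge6$ and $c\le\frac12$, we have
\begin{equation}\label{const}
\tfrac12\le\chi\le\tfrac34,\qquad 3\le C_G\le L,\qquad 2L+\eta<C_m .
\end{equation}
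There are three kinds of classes.
\begin{itemize}
\item \emph{Data classes} $a_i,b_i$, $1\le i\le L$. The route of $a_i$ begins $U_i,V_i,M$, and that of $b_i$ begins $U_i,V_{i+1},M$, with indices modulo $L$. Every data route ends $H,\Delta$. The part between $M$ and $H$ depends on $i$.

If $i>p$, both classes visit $G$. If $i\le p$, both visit $Z_i$. We then call $a_i$ \emph{selected} if $\theta_i=1$, and $b_i$ selected if $\theta_i=-1$. After $Z_i$, the selected class visits $G$ if $i\in I_1$, and $R,G$ if $i\in I_2$. The other class goes straight to $H$.
\item \emph{Probe classes} $y_1$ and $y_2$, with routes $Y_1,M,\Delta,m$ and $Y_2,G,\Delta,m$.
\item \emph{Local classes}, one for each node of layer 1, visiting only that node.
\end{itemize}
The nodes of layers 2 to 7 form the \emph{core}.

The idea is the following. In the intended trajectory, $M$ emits $t+f(t)$ of each class $a_i$ and $t-f(t)$ of each class $b_i$ by time $t$. Node $Z_i$ slows its pair down by the factor $k_i$, and $R$ takes a running minimum. The input of $G$ is therefore a linear function plus $\Phi_t(f)$.

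The probes are held back at $M$ and $G$, and their later release builds a queue at $\Delta$. Node $m$ can fill only if this queue outlasts the queue at $H$, since otherwise data always takes a share of $\Delta$. The capacities make this race a tie when $\Phi=0$, and a positive $\Phi$ decides it in favour of $\Delta$. The sources need not follow the intended trajectory. We show that any deviation loses at least as much in the race as it can gain through the small probe $y_2$.

\begin{thm}\label{main}
Let $\N(P)$ carry any stable traffic, and let $K$ be as in Lemma \ref{lip}.
\begin{itemize}
\item[(i)] If $P$ has no zero in $\Z_+^d$, then $W_m^*\le K$ almost surely.
\item[(ii)] If $P$ has a zero in $\Z_+^d$, there is a finite $\kappa$ such that
\[
\liminf_{z\to\infty}z^{\kappa}\,\pr\{W_m^*>z\}>0 .
\]
\item[(iii)] If $P$ has a zero in $\Z_+^d$ and the traffic is standard, then
\[
\frac{\lambda}{4\omega}-1\le\kappa_m<\infty .
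\]
\end{itemize}
\end{thm}

\noindent{\bf Proof.}

\medskip
\noindent{\it\underline{Upper bound:}}
\medskip

Parts (i) and (iii) rest on a deterministic statement about the fluid network:
\begin{equation}\label{claim}
\text{if $U_1$ always emits data at rate at least $\omega$, then $W_m\equiv0$.}
\end{equation}
For $\omega=0$ the hypothesis is void. Steps 1--6 prove \eqref{claim}. We write $x=y\pm\eps$ for $|x-y|\le\eps$.

\medskip
\emph{Step 1: if $H$ is empty, so is the core.}
Put $\nu_M=2L$, $\nu_G=\eta$, and $\nu_v=0$ for the other core nodes. Probe fluid enters $v$ at rate at most $\nu_v$. So if $v$ is empty at time $s$ and nonempty on $(s,t]$, then
\begin{equation}\label{busy}
v\text{ emits at least }(C_v-\nu_v)(t-s)\text{ of data in }(s,t].
\end{equation}
Moreover $C_v-\nu_v>c$ for every core node $v\ne H$.

Suppose that $H$ is empty at time $t$ but the core is not. Apply \eqref{busy} to the last nonempty core node, with $s$ the start of its current busy period. All the data that it emitted in $(s,t]$ has also left $H$ in $(s,t]$. This is impossible, because $C_H=c$.

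\medskip
In Steps 2--5 we suppose that
\begin{equation}\label{bad}
W_H(u)=0<W_\Delta(u)
\end{equation}
for some $u$, and derive a contradiction. Let $T<u$ be the last time before $u$ at which $\Delta$ is empty. Put the origin at the last time, not later than $T$, at which $M$ is empty. Then $W_M(0)=0$, and $M$ works at full rate on $[0,T]$. Define
\[
e=\sigma_M(T)-T/2,\qquad \sigma=\sigma_G(T).
\]
Let $B$ be the amount of data in layers 4 to 7 at time $0$, and put $E=B+e$.

The function $6Ls-A_M(0,s)$ is the sum of the $L+1$ nonnegative, nondecreasing functions
\begin{equation}\label{short}
4s-D_{V_i}(0,s)\quad(1\le i\le L),\qquad 2Ls-A_M^{y_1}(0,s).
\end{equation}
For $t\in[0,T]$ we have $A_M(0,\sigma_M(t))=3Lt$, so this sum equals $6L(\sigma_M(t)-t/2)$ at $s=\sigma_M(t)$. It follows that
\begin{equation}\label{time}
0\le\sigma_M(t)-t/2\le e\qquad(0\le t\le T),
\end{equation}
and that the sum of the functions \eqref{short} is at most $6Le$ on $[0,\sigma_M(T)]$.

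\medskip
\emph{Step 2: the race between $H$ and $\Delta$.}
The data entering $M$ in $(0,\sigma_M(T)]$ amounts to at least
\[
3LT-2L\sigma_M(T)=2LT-2Le\ge LT .
\]
By Step 1 the core is empty at time $u$, so this data leaves $H$ in $(0,u]$. In particular $cu\ge LT$, and hence $u-T\ge T$.

Two further amounts, disjoint from this one and from each other, leave $H$ in $(0,u]$. They are the data counted in $B$, and the data emitted by $U_1$ in $(T,u]$, which is at least $\omega T$. Therefore
\begin{equation}\label{H}
c(u-T)\ge(2L-c)T-2Le+B+\omega T .
\end{equation}
During $(T,u]$, node $\Delta$ receives at most $2L(u-\sigma_M(T))$ of class $y_1$, at most $\eta(u-\sigma)$ of class $y_2$, and at most $c(u-T)$ of data. It works at full rate throughout. Hence
\[
0<W_\Delta(u)\le2L(T/2-e)+\eta(T-\sigma)-\chi c(u-T).
\]
Insert \eqref{H} and use $\chi(2L-c)=L+\eta/2$ to get
\[
\eta(T/2-\sigma)>2L(1-\chi)e+\chi B+\chi\omega T .
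\]
By \eqref{const},
\begin{equation}\label{need}
2\eta\,(T/2-\sigma)>E+\omega T .
\end{equation}
In particular $\sigma<T/2$.

\medskip
\emph{Step 3: the contents at time $0$.}
Suppose that at time $0$ the current busy period of $V_i$ has lasted a time $\ell$. It has emitted $4\ell$ of data. All of this has passed $M$, and at most $c\ell$ of it has left $H$. So $B\ge(4-c)\ell\ge2\ell$. The input rate of $V_i$ is at most $8$, whence
\begin{equation}\label{V0}
W_{V_i}(0)\le4\ell\le2B .
\end{equation}
Now let $\ell$ be the age of the busy period of $G$ at time $0$, with $\ell=0$ if $G$ is empty. By \eqref{busy}, $B\ge(C_G-\eta-c)\ell\ge\ell$. Node $G$ holds at most $B$ of data and at most $\eta\ell$ of probe fluid. If $\sigma<0$, the definition of $\sigma_G(T)$ shows that $G$ is nonempty on $(\sigma,0]$, so $-\sigma\le\ell$. Thus
\begin{equation}\label{G0}
W_G(0)\le2B,\qquad \sigma\ge-B .
\end{equation}

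\emph{Step 4: all pairs carry nearly the same function.}
For $0\le s\le\sigma_M(T)$, let $a_i(s)$ and $b_i(s)$ be the amounts of classes $a_i$ and $b_i$ that enter $M$ in $(0,s]$. The bound on \eqref{short} gives
\[
a_{i+1}(s)+b_i(s)=4s\pm6Le,\qquad \sum_{i=1}^L\big(a_i(s)+b_i(s)\big)\ge4Ls-6Le .
\]
Let $w_i$ be the amount of pair $i$ in layer 2 at time $0$. The pair comes from $U_i$, so $a_i(s)+b_i(s)\le4s+w_i$. Also $\sum_iw_i\le2LB$ by \eqref{V0}. Subtracting the upper bounds for the other $L-1$ pairs from the lower bound for the sum, we obtain
\[
a_i(s)+b_i(s)=4s\pm6LE .
\]
Consequently $a_{i+1}(s)=a_i(s)\pm12LE$, and $a_i(s)=a_1(s)\pm12L(L-1)E$.

Put
\[
\eps=12L^2E,\qquad f(t)=D_M^{a_1}(0,t)-t=a_1(\sigma_M(t))-t\quad(0\le t\le T).
\]
The function $f$ is continuous. Since $a_1(s)\le4s$ and $\sigma_M(t)\le t$, we have $|f(t)|\le3t$. Take $s=\sigma_M(t)$ above, and use \eqref{time} and $12L(L-1)+6L+4\le12L^2$. For all $i$ and all $t\in[0,T]$ this gives
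\begin{equation}\label{copies}
\begin{gathered}
D_M^{a_i}(0,t)=t+f(t)\pm\eps,\qquad D_M^{b_i}(0,t)=t-f(t)\pm\eps,\\
D_M^{a_i}(0,t)+D_M^{b_i}(0,t)=2t\pm\eps .
\end{gathered}
\end{equation}

\emph{Step 5: the network evaluates $\Phi$.}
Each of $Z_i$, $R$ and $G$ holds at most $2B\le\eps$ at time $0$. Let $t\in[0,T]$.

At $Z_i$, \eqref{node} and \eqref{copies} give $2t/k_i-\eps\le D(0,t)\le2t/k_i$. Hence
\[
|D(t)-A(t/k_i)|=|D(0,t)-W(0)-A(0,t/k_i)|\le3\eps .
\]
By \eqref{fifo}, $D^n(0,t)=A^n(0,t/k_i)\pm4\eps$ for both classes. The selected class therefore leaves $Z_i$ in the amount
\[
t/k_i+\theta_if(t/k_i)\pm5\eps
\]
during $(0,t]$. Applying \eqref{node} to $R$ gives
\[
D_R(0,t)\le C_Rt+\min_{0\le s\le t}\sum_{i\in I_2}\theta_if(s/k_i)+(5|I_2|+1)\eps .
\]
Node $G$ receives the output of $R$, the selected classes with $i\in I_1$, the $p$ pairs with $i>p$, and $y_2$. Adding these at $t=T/2$,
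\[
A_G(0,T/2)\le C_GT+\Phi_{T/2}(f)+(6p+1)\eps .
\]
The pairs with $i>p$ alone bring $Ls\pm p\eps$ to $G$ in $(0,s]$, for $s\le T$. Since $C_G\le L$, \eqref{node} gives $D_G(0,T)\ge C_GT-p\eps$. Write $\sigma^+=\max(\sigma,0)$ and recall that $A_G(\sigma)=D_G(T)$. Then
\begin{align*}
L(T/2-\sigma^+)-2p\eps&\le A_G(T/2)-A_G(\sigma)\\
&=W_G(0)+A_G(0,T/2)-D_G(0,T)\\
&\le\Phi_{T/2}(f)+(7p+2)\eps .
\end{align*}
Lemma \ref{poly}(a) gives $\Phi_{T/2}(f)\le3p\omega T$, and \eqref{G0} gives $\sigma^+-\sigma\le\eps$. As $L=2p\ge6$, we conclude that $T/2-\sigma\le6\eps+\frac32\omega T$. Thus
\[
2\eta\,(T/2-\sigma)\le144L^2\eta E+3\eta\omega T\le E+\omega T .
\]
This contradicts \eqref{need}, so \eqref{bad} never occurs.

\medskip
\emph{Step 6: node $m$ stays empty.}
Probe fluid enters $\Delta$ at rate at most $C_M+C_G\le4L$. While $H$ is nonempty, data enters $\Delta$ at rate $c$, so the probes form at most a fraction $\gamma$ of its input.

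Throughout a busy period of $\Delta$, node $H$ is nonempty. All the fluid served in that period arrived in it. So the probes leave $\Delta$ at rate at most $\gamma C_\Delta=C_m$.

At almost every time when $\Delta$ is empty, its output rates equal its input rates. If $H$ is nonempty, the probe rate is again at most $\gamma C_\Delta$. If $H$ is empty, then so are $M$ and $G$ by Step 1, and the probe rate is almost everywhere at most $2L+\eta<C_m$.

Hence the input rate of $m$ is at most $C_m$ almost everywhere. This proves \eqref{claim}.

\medskip
\emph{Step 7: proof of (i).}
If $\omega=0$, then \eqref{claim} and Lemma \ref{lip}(b) show that node $m$ of the slotted network, started empty, never holds more than $K$. By coupling, $W_m^*\le K$ almost surely.

\medskip
\emph{Step 8: the first inequality in (iii).}
Put $\Gamma=\lfloor\lambda/(2\omega)\rfloor-1$. We may assume $\Gamma\ge1$, as the inequality is trivial otherwise. Let $X=\sum_nX^n$ be the total stationary input. It is an input of the kind in Lemma \ref{single}, with $0<\rho<1$. Put $\ell=\lceil z^{\Gamma/2}\rceil$ and start the fluid network empty at an integer time $t_0<-\ell$. Consider two events:
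\begin{itemize}
\item[(A)] the whole fluid network is empty at some time $t_*\in[-\ell,0]$;
\item[(B)] for all $-\ell\le s\le t\le0$,
\[
X(s,t)\le\Gamma(t-s)+z,\qquad X^{a_1}(s,t)\ge\tfrac12\lambda(t-s)-z .
\]
\end{itemize}

While the network is nonempty, the output of its last nonempty node passes straight to the exits. So fluid leaves the network at rate at least $\min_vC_v=2\rho$ almost everywhere. If (A) fails, it follows that $X(-t,0)>2\rho t$ for some $t>\ell$. By Lemma \ref{single} with $C=3\rho/2$, this has probability $O(1/\ell)$.

In (B) it suffices to consider integer $s,t$. By Lemma \ref{single} and a union bound over $t$, the first condition fails with probability $O(\ell z^{-\Gamma})$. The class $a_1$ traffic in a slot is at least the number of its sessions starting there, and these numbers are independent Poisson variables of mean $\lambda$. By Chernoff's bound, the second condition fails with probability at most $O(\ell)$ times a term exponentially small in $z$. Thus (A) and (B) both hold outside an event of probability $O(z^{-\Gamma/2})$, uniformly in $t_0$.

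Assume (A) and (B). For $t_*\le s\le t\le0$, put $s'=\sigma_{U_1}(s)$ and $t'=\sigma_{U_1}(t)$. These times lie in $[t_*,0]$, and
\[
t-s=t'-s'+\tfrac14\big(W_{U_1}(t')-W_{U_1}(s')\big)\le(1+\Gamma)(t'-s')+z .
\]
Since $\omega\le\lambda/(2(1+\Gamma))\le1$, we get
\begin{equation}\label{leak}
D_{U_1}^{a_1}(s,t)=X^{a_1}(s',t')\ge\omega(t-s)-2z .
\end{equation}

Restart the network at $t_*$. Use the data and probe outputs of layer 1 as external inputs, and give the local classes no input. No queue forms in layer 1, so $W_m$ is unchanged. Next replace the input of $a_1$ by
\[
\max_{t_*\le s\le t}\big\{D_{U_1}^{a_1}(t_*,s)+\omega(t-s)\big\}.
\]
By \eqref{leak} this changes it by at most $2z$. Now $U_1$ receives only data, at rate at least $\omega$, so it emits data at rate at least $\min(4,\omega)=\omega$. By \eqref{claim}, node $m$ stays empty under the modified input. Lemma \ref{lip}(a) gives $W_m(0)\le2Kz$ for the original input.

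Apply Lemma \ref{lip}(b) and let $t_0\to-\infty$. We find $\pr\{W_m^*>2Kz+K\}=O(z^{-\Gamma/2})$. Therefore $\kappa_m\ge\Gamma/2\ge\lambda/(4\omega)-1$.

\bigskip
\noindent{\it\underline{Lower bound:}}
\medskip

Let $\omega>0$. We prove (ii), which also gives the second inequality in (iii).

\medskip
\emph{Step 9: a fluid input that fills $m$.}
Take $f$ from Lemma \ref{poly}(b) and start the network empty at time $0$. For $0\le t\le1$ and all $i$, let
\[
X^{a_i}(t)=2t+f(2t),\qquad X^{b_i}(t)=2t-f(2t).
\]
No data arrives after time $1$. The probes arrive at the constant rates $2L$ and $\eta$, and the local classes send nothing.

No queue forms in layers 1 and 2. For $t\le2$ we have $\sigma_M(t)=t/2$, so $M$ emits exactly $t+f(t)$ of each $a_i$ and $t-f(t)$ of each $b_i$. The selected output of $Z_i$ is $t/k_i+\theta_if(t/k_i)$, and the output of $R$ is given exactly by the minimum in \eqref{node}. Hence
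\[
A_G(0,1)=2C_G+\Phi_1(f)>D_G(0,2),
\]
so $\sigma:=\sigma_G(2)<1$.

Put $u=4L/c$. If $H$ is empty at a time $t>0$, then Step 1 gives $4L\min(t,1)\le ct$, and so $t\ge u$. Thus $H$ works at full rate on $(0,u)$. At time $u$ it has emitted all $4L$ units of data, and the core is empty by Step 1. Therefore
\[
A_\Delta(2,u)=2L(u-1)+\eta(u-\sigma)+c(u-2).
\]
Since $c\chi(u-2)=2L+\eta$,
\[
W_\Delta(u)\ge A_\Delta(2,u)-C_\Delta(u-2)=\eta(1-\sigma)>0 .
\]
After time $u$ only probe fluid enters $\Delta$. The fluid that enters during a short interval after $u$ finds a queue. It is later served without interruption, at rate $C_\Delta>C_m$, and all of it goes to $m$. So $w:=W_m(t_1)>0$ for some $t_1$.

\medskip
\emph{Step 10: finitely many long sessions suffice.}
Give each local class the input that raises the total input rate of its node to the capacity. Nothing changes beyond layer 1. Call the resulting inputs $X^n$. For $\Lambda>1$, consider the compressed inputs
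\[
X^n(\min\{\Lambda t,t_1\})+\rho_n(t-t_1/\Lambda)^+ .
\]
By the FIFO rule, the outputs of layer 1 on $[0,t_1]$ are still the $X^n$, because the added fluid waits behind them. So $W_m(t_1)=w$ again. The compressed inputs are within $\rho_nt_1/\Lambda$ of
\[
\rho_nt+X^n(\min\{\Lambda t,t_1\}).
\]

The second term is a uniform limit of finite sums of ramps of slope $r_n$. To see this, start a ramp of total height $h$ when the term first reaches each positive multiple of $h$, and let $h\to0$.

Choose $\Lambda$ large and then $h$ small. By Lemma \ref{lip}(a), there are $\epsilon>0$ and finitely many triples $(n_j,s_j,\ell_j)$ such that every input within $\epsilon$ of
\begin{equation}\label{ramps}
\rho_nt+\sum_{j:\ n_j=n}r_n\min\{(t-s_j)^+,\ell_j\},\qquad0\le t\le t_1,
\end{equation}
gives $W_m(t_1)>w/2$. Here $s_j,\ell_j>0$, and the $s_j$ belonging to one class are distinct.

\medskip
\emph{Step 11: the probability of these sessions.}
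In the stationary slotted network, the contents and the remaining work of the active sessions are almost surely finite. With positive probability no session starts for long enough to clear them. So the event that the network is empty at time $0$, with no active session, has positive probability. It is independent of the later sessions, and we condition on it.

Fix a small $\epsilon'>0$ and let $x$ be large. For each $j$, consider the class $n_j$ sessions whose starting time and duration lie in the box
\[
[xs_j,\,x(s_j+\epsilon'))\times[x\ell_j,\,x(\ell_j+\epsilon')).
\]
The boxes of one class are disjoint. Their counts are independent Poisson variables, and the $j$th mean is asymptotic to a positive multiple of $x^{-\beta_{n_j}}$. The probability that each box holds exactly one session is therefore asymptotic to a positive multiple of $x^{-\kappa}$, where $\kappa=\sum_j\beta_{n_j}$.

The sessions outside the boxes are independent of this event. Without the conditioning on it, they are all the sessions with probability tending to one. So they obey the law of large numbers: their class $n$ traffic up to time $xt$, divided by $x$, tends to $\rho_nt$ in probability, uniformly on $[0,t_1]$.

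If $\epsilon'$ is small enough, the rescaled input is thus within $\epsilon$ of \eqref{ramps} with probability at least a positive multiple of $x^{-\kappa}$. Take the least $x\ge2(z+K)/w$ for which $xt_1$ is an integer. By homogeneity and Lemma \ref{lip}(b), node $m$ then holds more than $xw/2-K\ge z$ at time $xt_1$. Stationarity gives (ii). \qed

\begin{rem}
In part (i), the constant $K$ does not depend on the traffic. In part (ii), only $\kappa$ and the prefactor do. Which alternative holds is a property of the routes and capacities alone.
\end{rem}

\begin{cor}\label{undec}
Consider feedforward networks with nine layers, routes of at most eight nodes, rational capacities, standard traffic and a marked node $m$.
\begin{itemize}
\item[(a)] No algorithm distinguishes those for which $W_m^*$ is bounded from those for which $\pr\{W_m^*>z\}$ is bounded below by a power of $z$ for all large $z$. In particular, no algorithm decides whether $\kappa_m<\infty$.
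\item[(b)] There is no total computable function $g$, from networks to positive integers, such that $\kappa_m\le g$ whenever $\kappa_m$ is finite.
\end{itemize}
\end{cor}

\begin{proof}
The network $\N(P)$ is computable from $P$, so an algorithm as in (a) would decide whether $P$ has a zero.

Suppose that $g$ exists. By Theorem \ref{main}(iii), $\omega>0$ would imply $\omega\ge\lambda/(4g+4)$. Compute $b$ such that $\sum_{x\in\Z_+^d,\,|x|>b}2^{-|x|}<\lambda/(4g+4)$. If $P$ has a zero, it must then have one with $|x|\le b$. A finite search would decide whether $P$ has a zero.
\end{proof}

\begin{cor}\label{worst}
For fluid networks of the same shape, with inputs subject to the leaky bucket constraints $X^n(s,t)\le1+\lambda(t-s)$, it is undecidable whether the worst-case backlog of a given node is zero.
\end{cor}

\begin{proof}
If $\omega=0$, apply \eqref{claim}. If $\omega>0$, stop the input of Step 9 at time $t_1$, and use homogeneity to scale it down until each class sends at most one unit in total.
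\end{proof}

\begin{rem}
Corollary \ref{worst} is consistent with the exact algorithm of \cite{BS}, whose nodes may serve faster than their service curves. A constant rate server is a node with service curve $Ct$ followed by a shaper of rate $C$ and zero burst. Bouillard \cite{B} obtains upper bounds for FIFO networks with such link shapers. The corollary shows that no refinement of those bounds can always return the exact value in a form that can be compared with zero.
\end{rem}

\section{Examples}\label{sec:ex}

{\it Example 1:} Let $P(x)=x-b$, with $b$ a large integer, so that $\omega=2^{-b}$. The polynomials of Appendix \ref{app} are
\[
Q_2=(2-\xi)^3,\qquad Q_1=4\xi^2+2(1-2b)\,\xi(2-\xi)+2(b^2-1)(2-\xi)^2 .
\]
All the $k_i$ lie in $\{1,2,4,8\}$, and $L$ is of order $b^2$. There are $N=3L+4$ classes and the smallest capacity is $\eta$, so $\lambda$ is of order $b^{-6}$.

Under standard traffic, this network with $O(b^2)$ nodes has a finite exponent $\kappa_m$ that is at least a constant multiple of $2^b/b^6$. If the probes entered $m$ directly, the single node formula would give an exponent of order $b^2$.

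\medskip
\noindent{\it Example 2:} We compare Theorem \ref{main} with the formula of \cite[Theorem 3.1]{OML}. That formula fixes a number $J_n$ of permanently active sessions in each class, which gives the external rates $J_nr_n+\rho_n$. An overloaded node scales its input rates down to its capacity, and any other node leaves them unchanged. The proposed exponent is the least value of $\sum_nJ_n\beta_n$ for which node $m$ is overloaded.

In $\N(P)$, the scaled rates reaching $m$ sum to at most $2L+\eta<C_m$, whatever $J$ is. Take $P(x)=x$, any stable traffic, and $\kappa$ from Theorem \ref{main}(ii). Add a class $0$ that visits only $m$, with
\[
r_0>C_m,\qquad \rho_0<C_m-2L-\eta,\qquad \beta_0>\kappa .
\]
A configuration now overloads $m$ exactly when $J_0\ge1$, so the formula gives $\beta_0$. But the extra class can only increase $W_m^*$, so $\kappa_m\le\kappa<\beta_0$.

The formula therefore fails for the service rule of Section \ref{sec:model}. It omits the periods in which an upstream buffer drains, when a class can leave a node faster than it entered. Corollary \ref{undec} shows that no algorithm can supply a corrected exponent in $[0,\infty]$ for all feedforward networks.

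\section{Conclusion}\label{sec:conc}

For feedforward FIFO networks with Pareto sessions, we have shown that it is undecidable whether a buffer has a finite tail exponent, and that the finite exponents have no computable bound. An effective theory of these tails must therefore restrict the network beyond asking for no feedback, short routes and light load, or it must settle for bounds.

Our construction uses exactly tuned capacities and a number of nodes that grows with $P$. We have not shown that undecidability persists for a fixed topology or under perturbation of the capacities. We also leave open whether the exponent can be computed when it is promised to be finite. The results concern service in order of arrival. They do not cover disciplines that keep a separate queue for each session.

\appendix
\section{Proof of Lemma \ref{poly}}\label{app}

For $x\in\Z_+^d$, put $w_x=2^{-|x|}(P(x)^2-1)$. Then $w_x=-2^{-|x|}$ at the zeros of $P$, and $w_x\ge0$ elsewhere. Let $g=2\deg P+1$, with $g=1$ if $P$ is constant, and define
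\[
Q_2(\xi)=\prod_{j=1}^d(2-\xi_j)^g,\qquad Q_1(\xi)=Q_2(\xi)\sum_{x\in\Z_+^d}w_x\xi^x .
\]
The polynomial $P^2-1$ is an integer combination of products $\prod_j\binom{x_j}{e_j}$ with all $e_j<g$. In one variable,
\[
\sum_{x\ge0}\binom xe(\xi/2)^x=\frac{2\xi^e}{(2-\xi)^{e+1}} .
\]
Hence $Q_1$ is a polynomial with integer coefficients, computable from $P$. As $Q_2(1,\dots,1)=1$, we have $Q_1(1,\dots,1)=\sum_xw_x$. Put $q=\max\{1,Q_1(1,\dots,1)\}$.

Let $\pi_j$ be the $j$th prime and $k(x)=\prod_j\pi_j^{x_j}$. The operators $S_jf(s)=f(s/\pi_j)$ commute and have norm one on the continuous functions on $[0,t]$. So $S=(S_1,\dots,S_d)$ can be substituted into identities between power series with absolutely summable coefficients. The monomial $S^x$ acts by $S^xf(s)=f(s/k(x))$.

Write $-Q_1$ and $qQ_2$ as sums of monomials with coefficients $\pm1$, repeating monomials as needed. Index their terms by $I_1$ and $I_2$ respectively. To a term $\pm\xi^x$ attach its sign $\theta_i$ and the integer $k_i=k(x)$. Then $|I_2|=q\,3^{gd}\ge3$. With $h=Q_2(S)f$ and $\mu=\min_{[0,t]}h$, we obtain
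\begin{equation}\label{phi}
\Phi_t(f)=-Q_1(S)f(t)+q\mu=-\sum_xw_x\,h(t/k(x))+q\mu .
\end{equation}

To prove (a), note that $\mu\le h(0)=0$ and $q\ge\sum_xw_x$. Therefore
\[
\Phi_t(f)\le-\sum_xw_x\big(h(t/k(x))-\mu\big)\le2\omega\max_{[0,t]}|h|\le2p\,\omega\max_{[0,t]}|f| .
\]

To prove (b), let $P(x^*)=0$. Choose a nonnegative tent function $h$ with its peak at $1/k(x^*)$. Make it so narrow that it vanishes near $0$ and at $1/k$ for every other positive integer $k$. The power series of $1/Q_2$ has absolutely summable coefficients, so we may put $f=Q_2(S)^{-1}h$. Only finitely many of the functions $S^xh$ are nonzero on $[0,2]$. Thus $f$ is piecewise linear there, and $f(0)=0$.

For this $f$ we have $\mu=0$. The map $x\mapsto k(x)$ is injective, so \eqref{phi} gives
\[
\Phi_1(f)=2^{-|x^*|}\,h(1/k(x^*))>0 .
\]
Multiplying $f$ by a small positive constant makes its Lipschitz constant at most $1$. \qed

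\end{document}
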